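# Few Rankers Suffice: Optimal Dictionaries for Category-Aware Fairness via Gaussian Small Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Category-aware fairness can be enforced by mixing a dictionary of trained rankers, but the result is only as good as the dictionary. We determine how many rankers must be trained to match, within $\varepsilon$, the best fair mixture of an arbitrary model class. For NDCG and disjoint categories, the worst-case answer is $\Theta(\varepsilon^{-2/3})$, however many categories there are. The standard reduction uses order $\varepsilon^{-2}$. We also obtain the exact order for overlapping categories, and the order up to logarithmic factors for every individual category system. One algorithm attains all these rates. It needs no feasibility assumption, and its number of training runs is bounded by a Gaussian small-ball probability of the constraints. The lower bounds hold even for mixtures chosen with full knowledge of the problem.

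## 1 INTRODUCTION

Two groups of job seekers can be equally satisfied with a recommender system on average and still be served very differently sector by sector. Taturyan, Laclau and Clémençon (2026) address this with *conditional utility parity* (CUP), which equalizes the utility that the groups draw from each category of items. They train a dictionary of rankers and select a mixture by a second-order cone program.

Their analysis takes the dictionary as given. It assumes that some mixture is strictly feasible, and it compares the output only with other mixtures of the same rankers. In their MovieLens experiment, the dictionary is enlarged by hand to nineteen policies, and the tightest budgets remain infeasible. A practitioner cannot tell whether fairness is costly on these data or the right rankers are missing. This raises the question studied here: *which rankers should be trained, and how many, to do as well as the whole model class?*

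The usual answer comes from no-regret dynamics (Agarwal et al., 2018). With $N$ constraints and accuracy $\varepsilon$, it trains order $\varepsilon^{-2}\log N$ models. At the statistical precision of $n$ users, this is about $n$ models. We show that far fewer are needed. For NDCG, the optimal counts are as follows.

| Categories | Rankers necessary and sufficient |
|---|---|
| Disjoint, at least $\varepsilon^{-2/3}$ of them | $\Theta(\varepsilon^{-2/3})$ |
| Worst system of VC dimension $d$ | $\Theta_d(\varepsilon^{-2d/(2d+1)})$ |
| Worst system of $N$ sets, $1/\varepsilon\le N\le e^{1/\varepsilon^2}$ | $\Theta\big(\varepsilon^{-1}\sqrt{\log(eN\varepsilon)}\big)$ |
| Any system, with Kolmogorov widths $\omega_k$ | $\min_k\{k+\omega_k/\varepsilon\}$, up to logarithms |

In particular, $O(n^{1/3})$ rankers solve the CUP problem to statistical precision.

**Contributions** First, we write fairness constraints as inner products with an exposure vector whose norm, for NDCG, is at most 3 (Section 3). Second, we give an algorithm that grows the dictionary until it finds a near-optimal fair mixture or certifies infeasibility (Section 4). Third, we bound its number of training runs by a small-ball exponent and prove matching lower bounds (Section 5). Finally, we derive finite-sample guarantees against the whole class.

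**Related Works** Reductions from fair learning to weighted learning were developed by Agarwal et al. (2018) and, for rich families of subgroups, by Kearns et al. (2018). Their dependence on $1/\varepsilon$ is at least quadratic, which is unavoidable for general bounded payoffs (Klein and Young, 2015). Classical cutting-plane methods depend logarithmically on $1/\varepsilon$, but linearly on the number of categories.

The closest results are in convex optimization. Bullins et al. (2026) obtain errors as small as $\tilde O(1/L)$ after $L$ queries when the domain is much smaller than the ball dual to the gradients. Martínez-Rubio and Guzmán (2026) and Loginov et al. (2026) give efficient methods that build on the Steiner-point analysis of Bubeck et al. (2020). On a general domain, the Steiner-point bound is the Gaussian width divided by $L$, times a logarithmic factor. Together with our Lemma 2, it would give the third upper bound in the table up to logarithms. We remove the extra factor for every domain. We also obtain dimension-free errors that decay faster than $1/L$, which the other three rows require.

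Sparse mixtures can be extracted from a *known* mixture by discrepancy methods (Dadush et al., 2018; Reis and Rothvoss, 2022), where the use of Gaussian measure goes back to Gluskin (1989). Here the fair mixture is unknown, and every ranker examined is counted.

Our algorithm combines the centre-of-gravity method (see Bertsimas and Vempala, 2004) with the level sets of Lemaréchal et al. (1995). Measuring an inflated version of the remaining set is an idea from contextual search (Liu et al., 2021). Our potential is the Wills functional (Hadwiger, 1975), whose relation to small-ball probabilities is studied by Mourtada (2026).

**Notation** The symbol $[L]$ stands for $\{1,\dots,L\}$, and $\Delta_L$ for the probability vectors on $[L]$. The letters $c$ and $C$ denote positive universal constants that may change between lines. The constants $c_d$ and $C_d$ depend only on $d$. Throughout, $0<\varepsilon\le1$.

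## 2 BACKGROUND AND PRELIMINARIES

We use the model of Taturyan et al. (2026).

### 2.1 Users, policies, utility

The catalogue is $[m]$, with $m\ge2$. A user $Z=(X,G,Y)\sim\mathcal D$ has features $X$, a group $G\in\{0,1\}$ and a relevance vector $Y\in\{0,1\}^m$. The number of relevant items is $s(Z)=\|Y\|_1\ge1$.

A *policy*, or *ranker*, $P$ maps $x$ to a distribution over rankings. Positions carry discounts $v_1\ge\dots\ge v_m\ge0$, with $v_1>0$. The *exposure* $\rho_i(P;x)$ is the expected discount of the position given to item $i$. With $V(z)=\sum_{j\le s(z)}v_j$, the utility is
$$
\mathcal U(P)=\mathbb E\Big[\frac1{V(Z)}\sum_i\rho_i(P;X)Y_i\Big]\in[0,1].
$$
NDCG@$K$ corresponds to $v_j=\mathbf 1\{j\le K\}/\log_2(1+j)$, and NDCG to $K=m$. The exposure of a mixture $P^\alpha=\sum_\ell\alpha_\ell P_\ell$ is linear in $\alpha$.

### 2.2 Parity and stability

Let $\mathcal I_1,\dots,\mathcal I_A$ partition the catalogue, and assume $p_g=\mathbb P(G=g)\ge\underline p>0$. Let $\mathcal U^a_g(P)$ be the utility restricted to items of $\mathcal I_a$, conditionally on $G=g$. CUP asks that every gap $\gamma_a=\mathcal U^a_1-\mathcal U^a_0$ vanish.

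If group 1 has share $\xi$, category $a$ has utility $\Phi_a(P;\xi)=\mathcal U^a_0(P)+\xi\gamma_a(P)$. Let $\Xi$ be a law on $[0,1]$ with mean $1/2$ and variance $\sigma_\Xi^2$. For a target $t_a\in[0,1]$ and a budget $\delta_a$, the *stability constraint* is
$$
\mathcal C^a(P):=\mathbb E_{\xi\sim\Xi}\big(\Phi_a(P;\xi)-t_a\big)^2
=\big(\Phi_a(P;\tfrac12)-t_a\big)^2+\sigma_\Xi^2\gamma_a(P)^2\le\delta_a. \tag{1}
$$

## 3 FAIRNESS CONSTRAINTS AS INNER PRODUCTS

### 3.1 Criteria

Let $\nu$ be the law of $(Z,I)$, where $I$ is uniform among the relevant items of $Z$. For $f\in L_2(\nu)$, set
$$
\mathcal U_f(P)=\mathbb E\Big[\frac1{V(Z)}\sum_i f(Z,i)\rho_i(P;X)Y_i\Big].
$$

**Definition 1 (Criterion).** A *criterion* is a function $f$ with $\|f\|_{L_2(\nu)}\le1$. Given a family $\mathcal S$ of subsets of $[m]$, a *category criterion over $\mathcal S$* has the form $f(z,i)=\lambda(g)\mathbf 1\{i\in S\}$, with $S\in\mathcal S$ and $|\lambda|\le1$.

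We consider finitely many constraints $\mathcal U_f(P)\le b_f$, $f\in\mathcal F$. This includes (1).

**Lemma 1 (Stability constraints).** There are $A\lceil3/\sqrt\varepsilon\rceil$ constraints, given by category criteria over the partition, with two properties. Every policy satisfying (1) for all $a$ satisfies them. Every policy violating them by at most $\underline p\,\varepsilon$ has $\sqrt{\mathcal C^a(P)}\le\sqrt{\delta_a}+2\varepsilon$ for all $a$.

Categories may also overlap, as movie genres do. Changes in behaviour are covered when they are specified in advance: a constraint under another population $\mathcal D'$ is obtained by multiplying its criterion by $d\mathcal D'/d\mathcal D$, assumed bounded, and rescaling.

### 3.2 The norm of exposure

**Lemma 2 (Exposure norm).** Let $r_P(z,i)=s(z)\rho_i(P;x)/V(z)$. For every policy,
$$
\mathcal U_f(P)=\langle f,r_P\rangle_{L_2(\nu)},\qquad
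\|r_P\|_{L_2(\nu)}^2\le\kappa^2:=\mathbb E\Bigg[\frac{s(Z)\sum_{j\le s(Z)}v_j^2}{V(Z)^2}\Bigg].
$$
We always have $\kappa\ge1$. For NDCG@$K$, $\kappa^2\le9\,\mathbb E\max\{1,s(Z)/K\}$. In particular, $\kappa\le3$ for NDCG.

### 3.3 The small-ball exponent

**Definition 2.** Let $(\Gamma_f)$ be the centred Gaussian process with covariance $\mathbb E\,\Gamma_f\Gamma_{f'}=\langle f,f'\rangle_{L_2(\nu)}$. The *small-ball exponent* of $\mathcal F$ is
$$
\varphi(\tau)=-\log\mathbb P\Big(\max_{f\in\mathcal F}|\Gamma_f|\le\tau\Big),\qquad\tau>0.
$$

It depends on the criteria and the population, but not on the rankers.

## 4 METHODOLOGY: GROWING THE DICTIONARY

### 4.1 Problem formulation

Let $\mathcal H$ be any class of rankers, and $\operatorname{conv}\mathcal H$ the set of its finite mixtures. Our objective is
$$
\mathrm{OPT}=\sup\{\mathcal U(P):\ P\in\operatorname{conv}\mathcal H,\ \ \mathcal U_f(P)\le b_f\ \ \forall f\in\mathcal F\}. \tag{$\mathcal P$}
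$$
We set $\mathrm{OPT}=-\infty$ if the problem is infeasible. An *$\varepsilon$-solution* is a mixture $P$ with $\mathcal U(P)\ge\mathrm{OPT}-\varepsilon$ and $\mathcal U_f(P)\le b_f+\varepsilon$ for all $f\in\mathcal F$.

**Definition 3 (Training run).** A *training run* with gains $h$ returns $P\in\mathcal H$ such that $\mathcal U_h(P)\ge\sup_{\mathcal H}\mathcal U_h-\varepsilon/2$.

This is unconstrained learning to rank with a signed gain on each relevant item, the analogue of cost-sensitive classification. Our gains are always convex combinations of the constant function $\mathbf 1$ and the functions $-f$, $f\in\mathcal F$.

### 4.2 Soft centres

Fix $\sigma>0$. For a nonempty compact convex set $\mathcal K\subset\mathbb R^D$, define
$$
\mathcal W(\mathcal K)=(2\pi\sigma^2)^{-D/2}\int_{\mathbb R^D}\exp\Big(-\frac{\operatorname{dist}(\theta,\mathcal K)^2}{2\sigma^2}\Big)\,d\theta .
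$$
This is the Wills functional of $\mathcal K/\sigma$. It is monotone under inclusion and equals 1 on singletons, so $\mathcal W(\mathcal K)\ge1$.

Let $Q_{\mathcal K}$ be the probability law with density proportional to the integrand. Its mean $\operatorname{cen}(\mathcal K)$ is the *soft centre* of $\mathcal K$. We write $\Pi_{\mathcal K}$ for the Euclidean projection onto $\mathcal K$.

**Lemma 3 (Soft cuts).** We have $\operatorname{cen}(\mathcal K)=\mathbb E_{\theta\sim Q_{\mathcal K}}\Pi_{\mathcal K}\theta\in\mathcal K$. If $\mathcal K'\subseteq\mathcal K$ is nonempty, compact, convex and at distance at least $2\sigma$ from $\operatorname{cen}(\mathcal K)$, then
$$
\mathcal W(\mathcal K')\le0.85\,\mathcal W(\mathcal K).
$$

This is the main step. Each cut reduces the potential by a constant factor, as it does for volume in the centre-of-gravity method. Unlike volume, the potential cannot fall below 1, and its initial value has a bound free of the dimension.

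**Lemma 4 (Initial potential).** For a standard Gaussian vector $\Gamma$ in $\mathbb R^D$ and every $\tau>0$,
$$
\log\mathcal W(\mathcal K)\le\frac\tau\sigma-\log\mathbb P\Big(\max_{\theta\in\mathcal K}|\langle\theta,\Gamma\rangle|\le\tau\Big).
$$

Lemma 4 follows directly from the functional Santaló inequality, and we claim no novelty for it.

### 4.3 Algorithm and feasibility

Since $|\mathcal U_f|\le\kappa$, a budget above $\kappa$ can be lowered to $\kappa$, and a budget below $-\kappa$ proves infeasibility. We therefore assume $|b_f|\le\kappa$.

We work in the Euclidean space $\operatorname{span}(\mathcal F\cup\{\mathbf 1\})\times\mathbb R^2$, replacing $r_P$ by its projection onto the span. For a utility level $u\in[0,1]$, define
$$
\theta_f=(f,\ b_f/\kappa,\ 0),\qquad\theta_\star=(-\mathbf 1,\ 0,\ 1),\qquad\bar r(P,u)=(r_P,\ -\kappa,\ u).
$$
Then $\|\bar r(P,u)\|\le2\kappa$, and
$$
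\langle\theta_f,\bar r(P,u)\rangle=\mathcal U_f(P)-b_f,\qquad
\langle\theta_\star,\bar r(P,u)\rangle=u-\mathcal U(P). \tag{2}
$$
Let $\mathcal K_0$ be the convex hull of $\theta_\star$ and the $\theta_f$, and take $\sigma=\varepsilon/(12\kappa)$.

**Algorithm 1.** Start with $u=1$ and an empty dictionary. Repeat the following steps.

1. Form the set
$$\mathcal K=\{\theta\in\mathcal K_0:\ \langle\theta,\bar r(P_\ell,u)\rangle\ge\varepsilon\ \text{ for every }P_\ell\text{ in the dictionary}\}.$$
2. If $\mathcal K$ is empty, return the mixture $P^\alpha$ that minimizes $\max_{\theta\in\mathcal K_0}\langle\theta,\bar r(P^\alpha,u)\rangle$.
3. Otherwise, choose $\hat\theta\in\mathcal K$ within distance $\sigma$ of $\operatorname{cen}(\mathcal K)$.
4. Train a ranker $P$ with gains equal to minus the first component of $\hat\theta$. Add it to the dictionary.
5. Replace $u$ by the largest $u'\in[0,u]$ with $\langle\hat\theta,\bar r(P,u')\rangle\le\varepsilon/2$. If there is none, stop and declare $(\mathcal P)$ infeasible.

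The set $\mathcal K$ contains the weightings of the requirements on which every ranker trained so far fails by at least $\varepsilon$.

**Proposition 1 (Correctness).** Any mixture returned by Algorithm 1 is an $\varepsilon$-solution, and any declaration of infeasibility is correct. After each round, the new set $\mathcal K$ is contained in the previous one, and all its points are at distance at least $3\sigma$ from $\hat\theta$.

## 5 THEORETICAL GUARANTEES

**Theorem 1 (Dictionary size).** For every class $\mathcal H$, Algorithm 1 stops after
$$
L\le C\inf_{\tau>0}\Big\{\frac{\kappa\tau}{\varepsilon}+\varphi(\tau)+\log\Big(2+\frac1\tau\Big)\Big\}
$$
training runs.

Suppose also that $\mathcal D$ is supported on $n$ users and that each run returns its exposures. Then the algorithm has a randomized implementation that succeeds with probability $1-\eta$. Outside training, it uses a number of arithmetic operations polynomial in $n$, $m$, $|\mathcal F|$, $\kappa/\varepsilon$ and $\log(1/\eta)$.

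The algorithm needs neither $\varphi$ nor $\tau$, so it attains the following rates simultaneously.

**Theorem 2 (Rates).**

1. *Disjoint categories.* For category criteria over a partition, $L\le C(\kappa/\varepsilon)^{2/3}$.
2. *Structured categories.* For category criteria over a system of VC dimension at most $d$, where $d\ge1$, we have $L\le C_d(\kappa/\varepsilon)^{2d/(2d+1)}$.
3. *Arbitrary constraints.* For any $N$ criteria, or for category criteria over any $N$ sets,
$$L\le C\,\frac\kappa\varepsilon\sqrt{\log\Big(e+\frac{N\varepsilon}\kappa\Big)}.$$

By Lemma 1 and part 1, the problem of Taturyan et al. (2026) is solved over the whole class with $O\big((\kappa/(\underline p\varepsilon))^{2/3}\big)$ rankers. This count involves neither $A$ nor $\mathcal H$. Part 3 shows that protecting against many changes in behaviour costs only the square root of a logarithm of their number.

For the lower bounds, fix the NDCG discount. Let $L^\star(\mathcal S,\varepsilon)$ be the least $L$ such that every feasible problem with category criteria over $\mathcal S$, for every population and class, has an $\varepsilon$-solution mixing at most $L$ rankers. This concerns existence only, so it bounds from below the cost of any method that returns a mixture of trained rankers.

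**Theorem 3 (Optimality).**

1. *Disjoint categories.* Every partition into $A$ nonempty categories has $L^\star\ge c\min\{A,\varepsilon^{-2/3}\}$.
2. *Structured categories.* For every $d\ge1$, some system of VC dimension at most $d$ has $L^\star\ge c_d\,\varepsilon^{-2d/(2d+1)}$.
3. *Arbitrary categories.* If $1/\varepsilon\le N\le e^{1/\varepsilon^2}$, some system of at most $N$ sets has $L^\star\ge c\,\varepsilon^{-1}\sqrt{\log(eN\varepsilon)}$.

The algorithm is also nearly optimal for each individual system. Define the Kolmogorov widths
$$
\omega_k(\mathcal S)=\sup_\mu\ \inf_{\dim E\le k}\ \max_{S\in\mathcal S}\ \operatorname{dist}_{L_2(\mu)}(\mathbf 1_S,E),
$$
where $\mu$ ranges over probability laws on $[m]$ and $E$ over linear subspaces of $L_2(\mu)$.

**Theorem 4 (Every category system).** Let $\mathcal S$ consist of $N\ge1$ sets, and let $\Lambda=\min_{k\ge0}\{k+\omega_k(\mathcal S)/\varepsilon\}$. Then
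$$
\frac{c\,\Lambda}{\sqrt{\log(2+\Lambda)}}\le L^\star(\mathcal S,\varepsilon)\le C(1+\Lambda)\log\frac{2N}\varepsilon .
$$
The upper bound also holds for the number of training runs of Algorithm 1.

We now pass from the population to a sample. The criteria are assumed known, which for (1) means that the $p_g$ are known.

**Corollary 1 (Finite samples).** Suppose that $(\mathcal P)$ is feasible, $\mathcal H$ is finite, and $|f|\le1$ for all $f\in\mathcal F$. Assume
$$
\varepsilon_n:=\sqrt{\frac2n\log\frac{2|\mathcal H|(|\mathcal F|+1)}\eta}\le1.
$$
Run Algorithm 1 on the empirical law of $n$ i.i.d. users, with accuracy $\varepsilon_n$ and budgets $b_f+\varepsilon_n$. With probability at least $1-\eta$, it returns $\hat P$ with
$$
\mathcal U(\hat P)\ge\mathrm{OPT}-3\varepsilon_n,\qquad\mathcal U_f(\hat P)\le b_f+3\varepsilon_n\quad\forall f\in\mathcal F.
$$
For NDCG, it trains $O(n^{1/3})$ rankers for category criteria over a partition, and $O(\sqrt n)$ rankers for any $\mathcal F$.

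Strict feasibility is not needed, so zero budgets are allowed. The dictionary does depend on the targets, and this is unavoidable.

**Proposition 2 (Fixed dictionaries).** Let $2\le A\le1/(11\varepsilon)$. There is an NDCG instance with $A$ disjoint categories in which any dictionary that provides $\varepsilon$-solutions for all feasible targets has at least $e^{A/8}$ rankers.

**Remark (Beyond ranking).** Lemma 3 applies to minimizing any 1-Lipschitz convex function on a compact convex set $\mathcal K_0$. Take $\sigma=\varepsilon/2$, query the soft centre $\hat\theta$, receive a subgradient $h$, and keep the points with $\langle h,\theta-\hat\theta\rangle\le-\varepsilon$. The set is empty after at most $1+7\log\mathcal W(\mathcal K_0)$ queries. By convexity, any query whose cut removes a minimizer is $\varepsilon$-optimal.

## 6 CONCLUSION

The number of rankers needed for category-aware fairness is governed by the geometry of the categories, whatever the model class. Finding a good dictionary costs essentially no more training runs than its worst-case size requires.

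The results count training runs and assume that each run reaches the stated accuracy. The overhead between runs is polynomial but relies on log-concave sampling, and we have not tested the method empirically. The lower bounds concern mixtures. Whether other ways of combining rankings can use fewer models remains open.

---

# Supplementary Material

## Organization

- Appendix A proves that the algorithm handles feasibility correctly.
- Appendix B proves the lemmas of Section 3.
- Appendix C proves the upper bounds.
- Appendix D proves the lower bounds.

## A Feasibility

**Proof of Proposition 1.** We first show that $u\ge\mathcal U(P^\circ)$ throughout, for every feasible mixture $P^\circ$. This is true initially. Suppose it holds at the start of a round, and put $u^\circ=\mathcal U(P^\circ)$.

By (2), $\langle\theta,\bar r(P^\circ,u^\circ)\rangle\le0$ for all $\theta\in\mathcal K_0$. The trained ranker $P$ minimizes $\langle\hat\theta,\bar r(\cdot,u^\circ)\rangle$ over $\mathcal H$ within $\varepsilon/2$, because only the first component of $\bar r$ depends on the ranker. By linearity it does so over $\operatorname{conv}\mathcal H$ as well. Hence
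$$
\langle\hat\theta,\bar r(P,u^\circ)\rangle\le\varepsilon/2.
$$
Step 5 therefore finds a level $u'\ge u^\circ$. It follows that a feasible problem is never declared infeasible, and that $u\ge\mathrm{OPT}$ at all times.

If $\mathcal K$ is empty, the minimax theorem gives
$$
\min_\alpha\max_{\theta\in\mathcal K_0}\langle\theta,\bar r(P^\alpha,u)\rangle
=\max_{\theta\in\mathcal K_0}\min_\ell\langle\theta,\bar r(P_\ell,u)\rangle<\varepsilon .
$$
By (2), the returned mixture is an $\varepsilon$-solution.

Points of $\mathcal K_0$ have a nonnegative last coordinate, so lowering $u$ can only shrink $\mathcal K$. Adding a ranker also shrinks it. Finally, every $\theta$ in the new set satisfies $\langle\theta-\hat\theta,\bar r(P,u')\rangle\ge\varepsilon/2$. Thus $\|\theta-\hat\theta\|\ge\varepsilon/(4\kappa)=3\sigma$. ∎

## B Proofs for Section 3

**Proof of Lemma 1.** Take $M=\lceil3/\sqrt\varepsilon\rceil$ equally spaced angles $\vartheta$. For each $a$ and $\vartheta$, impose
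$$
\underline p\,\big[\cos\vartheta\,(\Phi_a(P;\tfrac12)-t_a)+\sin\vartheta\;\sigma_\Xi\gamma_a(P)\big]\le\underline p\sqrt{\delta_a}.
$$
The associated criterion is $\lambda(g)\mathbf 1\{i\in\mathcal I_a\}$, where
$$
\lambda(g)=\frac{\underline p}{p_g}\Big(\frac{\cos\vartheta}2+(2g-1)\sigma_\Xi\sin\vartheta\Big).
$$
Since $\sigma_\Xi\le1/2$, we have $|\lambda|\le1$.

The bracket is a directional component of a planar vector of length $\sqrt{\mathcal C^a(P)}\le\sqrt2$. So (1) implies the constraints. Conversely, the largest of the $M$ brackets is at least
$$
\cos(\pi/M)\sqrt{\mathcal C^a(P)}\ge\sqrt{\mathcal C^a(P)}-\frac{\sqrt2\,\pi^2}{2M^2}\ge\sqrt{\mathcal C^a(P)}-\varepsilon.
$$
If each bracket is at most $\sqrt{\delta_a}+\varepsilon$, the claim follows. ∎

**Proof of Lemma 2.** The inner-product identity follows from the definition of $\nu$. In any ranking, the relevant items occupy $s=s(z)$ distinct positions. Jensen's inequality therefore gives
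$$
\sum_{i:y_i=1}\rho_i(P;x)^2\le\sum_{j\le s}v_j^2.
$$
Multiplying by $s/V(z)^2$ and taking expectations yields $\|r_P\|^2\le\kappa^2$. Cauchy–Schwarz gives $\kappa\ge1$.

For NDCG@$K$, let $k=\min\{s,K\}$. Then $V(z)\ge kv_k$. For $j\le k$, the inequality $(1+k)/(1+j)\le k/j$ gives $v_j/v_k\le1+\log_2(k/j)$. Hence
$$
\sum_{j\le k}v_j^2\le kv_k^2\int_0^1\big(1+\log_2(1/x)\big)^2dx\le9kv_k^2.
$$
The ratio in the definition of $\kappa^2$ is thus at most $9s/k=9\max\{1,s/K\}$. ∎

## C Proofs of the upper bounds

### C.1 Auxiliary results

We use the following published results.

**(F1) Grünbaum's inequality** (Lovász and Vempala, 2007). Under a log-concave density, every closed half-space containing the mean has probability at least $1/e$.

**(F2) Functional Santaló inequality** (due to K. Ball; see Artstein-Avidan et al., 2004). Let $\psi:\mathbb R^D\to\mathbb R$ be even and convex, with $\int e^{-\psi}<\infty$ and convex conjugate $\psi^*$. Then $\int e^{-\psi}\int e^{-\psi^*}\le(2\pi)^D$.

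**(F3) Khatri–Šidák inequality** (Khatri, 1967; Šidák, 1967). Under a centred Gaussian law, the intersection of a symmetric convex set and a symmetric slab has probability at least the product of their probabilities.

**(F4) Covering VC classes** (Haussler, 1995). For $0<\tau\le1$ and any probability law $\mu$, the indicators of a class of VC dimension at most $d$ can be covered by $C_d\tau^{-2d}$ balls of radius $\tau$ in $L_2(\mu)$.

**(F5) Small balls from covering numbers** (Talagrand, 1993; see Li and Shao, 2001). Suppose a centred Gaussian process $(\Gamma_j)$ has diameter at most 1 in its canonical metric, and covering numbers at most $B\tau^{-\beta}$ for $0<\tau\le1$, where $\beta>0$. Then, for these $\tau$,
$$
\mathbb P\Big(\sup_{j,k}|\Gamma_j-\Gamma_k|\le\tau\Big)\ge\exp(-C_{B,\beta}\,\tau^{-\beta}).
$$

We also write $\chi(\tau)=-\log\mathbb P(|\mathcal N(0,1)|\le\tau)$. Elementary estimates give
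$$
\chi(\tau)\le\log(3/\tau)\quad(\tau\le1),\qquad\chi(\tau)\le2e^{-\tau^2/2}\quad(\tau\ge1). \tag{3}
$$
In particular, $\chi(\tau)\le C/\tau^2$ and $\chi(\tau)\le C\log(2+1/\tau)$ for all $\tau>0$.

### C.2 Soft centres

**Proof of Lemma 3.** Let $\psi(\theta)=\operatorname{dist}(\theta,\mathcal K)^2/(2\sigma^2)$ and $R(\theta)=\theta-\Pi_{\mathcal K}\theta$. The function $\psi$ is convex, $\nabla\psi=R/\sigma^2$, and $R$ is 1-Lipschitz.

Since $e^{-\psi}$ has Gaussian tails, we may integrate by parts. Under $Q_{\mathcal K}$, for every unit vector $w$,
$$
\mathbb E\,\nabla\psi=0,\qquad\mathbb E(\partial_w\psi)^2=\mathbb E\,\partial_w^2\psi\le\sigma^{-2}.
$$
Equivalently,
$$
\mathbb E R=0,\qquad\mathbb E\langle w,R\rangle^2\le\sigma^2. \tag{4}
$$
The first identity proves the formula for $\operatorname{cen}(\mathcal K)$.

Write $\bar\theta=\operatorname{cen}(\mathcal K)$. By separation, there is a unit vector $w$ with $\langle w,\theta-\bar\theta\rangle\ge2\sigma$ on $\mathcal K'$. Let $H=\{\theta:\langle w,\theta-\bar\theta\rangle>0\}$. By (F1),
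$$
Q_{\mathcal K}(H)\le1-1/e.
$$
If $\theta\notin H$, then $\langle w,\theta-\Pi_{\mathcal K'}\theta\rangle\le-2\sigma$. Applying (4) to $\mathcal K'$ and using Chebyshev's inequality gives
$$
Q_{\mathcal K'}(H)\ge3/4.
$$
Since $\mathcal K'\subseteq\mathcal K$, the integrand defining $\mathcal W(\mathcal K')$ is pointwise at most the one defining $\mathcal W(\mathcal K)$. Integrating both over $H$,
$$
\tfrac34\mathcal W(\mathcal K')\le\mathcal W(\mathcal K')\,Q_{\mathcal K'}(H)\le\mathcal W(\mathcal K)\,Q_{\mathcal K}(H)\le(1-1/e)\,\mathcal W(\mathcal K).
$$
Finally, $\frac43(1-1/e)<0.85$. ∎

**Proof of Lemma 4.** Let $\mathcal B=\operatorname{conv}(\mathcal K\cup-\mathcal K)$, whose support function is $h(y)=\max_{\theta\in\mathcal K}|\langle\theta,y\rangle|$. The function $\psi=\operatorname{dist}(\cdot,\mathcal B)^2/(2\sigma^2)$ is even and convex, and its conjugate is $\psi^*(y)=\sigma^2\|y\|^2/2+h(y)$. Therefore
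$$
\int e^{-\psi}=(2\pi\sigma^2)^{D/2}\,\mathcal W(\mathcal B),\qquad
\int e^{-\psi^*}=(2\pi/\sigma^2)^{D/2}\,\mathbb E\,e^{-h(\Gamma)/\sigma}.
$$
By (F2),
$$
\mathcal W(\mathcal K)\le\mathcal W(\mathcal B)\le\frac1{\mathbb E\,e^{-h(\Gamma)/\sigma}}\le\frac{e^{\tau/\sigma}}{\mathbb P(h(\Gamma)\le\tau)}.\qquad∎
$$

### C.3 Proof of Theorem 1

*Number of runs.* By Proposition 1, each nonempty new set is at distance at least $3\sigma-\sigma=2\sigma$ from the previous soft centre. If $L$ runs take place, the first $L$ sets are nonempty. Lemma 3 then gives $1\le0.85^{L-1}\mathcal W(\mathcal K_0)$, so
$$
L\le1+7\log\mathcal W(\mathcal K_0).
$$

Let $\Gamma$ be a standard Gaussian vector in the space of Section 4.3, and let $\Gamma',\Gamma''$ be its last two coordinates. Its first component realizes the process of Definition 2, and
$$
\langle\theta_f,\Gamma\rangle=\Gamma_f+(b_f/\kappa)\Gamma',\qquad\langle\theta_\star,\Gamma\rangle=-\Gamma_{\mathbf 1}+\Gamma''.
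$$
Consider the event that $\max_f|\Gamma_f|$, $|\Gamma_{\mathbf 1}|$, $|\Gamma'|$ and $|\Gamma''|$ are all at most $\tau$. By (F3), its probability is at least $e^{-\varphi(\tau)-3\chi(\tau)}$. On this event, $|\langle\theta,\Gamma\rangle|\le2\tau$ throughout $\mathcal K_0$. Lemma 4 yields
$$
\log\mathcal W(\mathcal K_0)\le\frac{24\kappa\tau}\varepsilon+\varphi(\tau)+3\chi(\tau),
$$
which proves the bound on $L$.

*Implementation.* The dimension is at most $|\mathcal F|+3$. Each set $\mathcal K$ is the linear image of a simplex intersected with at most $L$ half-spaces. Testing emptiness and computing the final mixture are linear programs. Projecting onto $\mathcal K$ is a convex quadratic program.

The unnormalized density of $Q_{\mathcal K}$ is log-concave and can be evaluated by one projection. It attains its maximum, 1, on $\mathcal K$, and is at least $e^{-1/2}$ within distance $\sigma$ of $\mathcal K$. Since $\mathcal K_0$ lies in the ball of radius $\sqrt2$, the density is at most $\exp(-(\|\theta\|-\sqrt2)_+^2/2\sigma^2)$. The sampler of Lovász and Vempala (2007) therefore draws from $Q_{\mathcal K}$, within total variation $\sigma/6$, in time polynomial in the dimension and $1/\sigma$.

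Let $\hat\theta$ be the average of the projections onto $\mathcal K$ of $C\sigma^{-2}\log(2/\eta')$ independent draws. It lies in $\mathcal K$. By Lemma 3, its expectation is within $2\sqrt2\,\sigma/6\le\sigma/2$ of $\operatorname{cen}(\mathcal K)$. By Hoeffding's inequality for bounded vectors, it is within $\sigma/2$ of its expectation with probability $1-\eta'$. Take $\eta'=\eta/(2\ell^2)$ in round $\ell$ and apply a union bound. The number of rounds is polynomial by part 3 of Theorem 2. ∎

### C.4 Proof of Theorem 2 and of the upper bound in Theorem 4

Let $\Gamma_{g,S}$ be the Gaussian variable attached to $\mathbf 1\{G=g,\ I\in S\}$, and set
$$
\varphi_g(\tau)=-\log\mathbb P\Big(\max_{S\in\mathcal S}|\Gamma_{g,S}|\le\tau\Big).
$$
A category criterion has $\Gamma_f=\lambda(0)\Gamma_{0,S}+\lambda(1)\Gamma_{1,S}$, and the processes of the two groups are independent. Hence
$$
\varphi(2\tau)\le\varphi_0(\tau)+\varphi_1(\tau).
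$$
Each process has the covariance of $L_2(\nu_g)$, where $\nu_g(S)=\nu(G=g,\ I\in S)$ is dominated by the law of $I$. In each case below, we bound $\varphi_g(\tau)$ and apply Theorem 1 at $2\tau$.

*Disjoint categories.* The variables $\Gamma_{g,S}$ are independent. Summing over categories of positive mass,
$$
\varphi_g(\tau)=\sum_S\chi\big(\tau/\sqrt{\nu_g(S)}\big)\le\frac C{\tau^2}\sum_S\nu_g(S)\le\frac C{\tau^2}.
$$
Take $\tau=(\varepsilon/\kappa)^{1/3}$.

*Structured categories.* Add the empty set to the index set, which increases covering numbers by at most one. Its Gaussian variable is zero, so (F4) and (F5) give $\varphi_g(\tau)\le C_d\tau^{-2d}$ for $\tau\le1$. Take $\tau=(\varepsilon/\kappa)^{1/(2d+1)}$.

*Arbitrary constraints.* By (F3), any $N$ jointly Gaussian centred variables of variance at most 1 have small-ball exponent at most $N\chi(\tau)$. For $\tau^2=2\log(e+N\varepsilon/\kappa)$, inequality (3) bounds this by $2\kappa/\varepsilon$. This applies to $\varphi$ when there are $N$ criteria, and to each $\varphi_g$ when there are $N$ sets. Theorem 2 follows.

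*Every system.* Let $k$ attain the minimum defining $\Lambda$. Since $\omega_N=0$, we have $k\le N$. Choose a subspace $E\subset L_2(\nu_g)$ of dimension at most $k$ within distance $\omega_k$ of every $\mathbf 1_S$.

Split each $\mathbf 1_S$ into its projection onto $E$, of norm at most 1, and a residual of norm at most $\omega_k$. Suppose that the Gaussian coordinates in an orthonormal basis of $E$ are at most $\tau/(2\sqrt k)$ in absolute value, and that the $N$ residual variables are at most $\tau/2$ in absolute value. Then $\max_S|\Gamma_{g,S}|\le\tau$. By (F3),
$$
\varphi_g(\tau)\le k\,\chi\Big(\frac\tau{2\sqrt k}\Big)+N\chi\Big(\frac\tau{2\omega_k}\Big),
$$
where the first term is absent if $k=0$ and the second if $\omega_k=0$.

Take $\tau=\varepsilon+2\omega_k\sqrt{2\log(eN)}$. By (3), the first term is at most $Ck\log(2N/\varepsilon)$ and the second is at most 1. Since $\kappa\le3$, Theorem 1 gives
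$$
L\le C\,(1+k+\omega_k/\varepsilon)\log(2N/\varepsilon).\qquad∎
$$

### C.5 Proof of Corollary 1

A user's contribution to $\mathcal U_f(P)$ lies in $[-1,1]$. Apply Hoeffding's inequality and a union bound over $P\in\mathcal H$ and $f\in\mathcal F\cup\{\mathbf 1\}$. With probability at least $1-\eta$, every empirical value is within $\varepsilon_n$ of its expectation. By linearity, the same holds for all mixtures.

On this event, every feasible mixture satisfies the relaxed empirical constraints, so the empirical optimum is at least $\mathrm{OPT}-\varepsilon_n$. By Proposition 1, the algorithm returns an empirical $\varepsilon_n$-solution. Passing back to the population costs a further $\varepsilon_n$.

Lemma 2 gives $\kappa\le3$ for the empirical law too. The counts then follow from Theorem 2, because $\varepsilon_n\ge c\sqrt{\log(e+|\mathcal F|)/n}$. ∎

## D Proofs of the lower bounds

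### D.1 From signed measures to rankers

Throughout this appendix, $\beta=1-v_2/v_1=1-1/\log_23$. Note that $4/\beta<11$.

**Lemma 5 (Realization).** Let $\mu_1,\dots,\mu_J$ be signed measures on $[m]$ with $\sum_i\max_\ell|\mu_\ell(i)|\le1$. If $L^\star(\mathcal S,\varepsilon)\le J/2$, there is $x\in\mathbb R^J$ with at least $J/2$ coordinates equal to $-1/J$ such that
$$
\Big|\sum_\ell x_\ell\,\mu_\ell(S)\Big|\le11\varepsilon\qquad\text{for all }S\in\mathcal S. \tag{5}
$$
In particular, $\|x\|_2^2\ge1/(2J)$.

*Proof.* Choose a probability law $\bar\mu$ on $[m]$ with $\bar\mu(i)\ge\max_\ell|\mu_\ell(i)|$. Put
$$
\tilde\mu_\ell=\frac12\Big(\mu_\ell-\frac1J\sum_k\mu_k\Big),
$$
so that $|\tilde\mu_\ell|\le\bar\mu$.

Each user has a single relevant item $I\sim\bar\mu$ and an independent uniform group $G$. The features determine both $I$ and $G$. The ranker $P_\ell$ places $I$ first with probability
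$$
\frac12\Big(1+(2G-1)\frac{\tilde\mu_\ell(I)}{\bar\mu(I)}\Big),
$$
and second otherwise. The user's utility is 1 in the first case and $1-\beta$ in the second.

For $f_S=(2g-1)\mathbf 1\{i\in S\}$, we obtain $\mathcal U_{f_S}(P_\ell)=\frac\beta2\tilde\mu_\ell(S)$. Hence
$$
\mathcal U_{f_S}(P^\alpha)=\frac\beta4\sum_\ell\Big(\alpha_\ell-\frac1J\Big)\mu_\ell(S).
$$
Take $\mathcal H=\{P_1,\dots,P_J\}$ and impose exact parity, using the criteria $\pm f_S$ with zero budgets. The uniform mixture is feasible. By assumption, some $\varepsilon$-solution $P^\alpha$ has at most $J/2$ nonzero weights. Set $x_\ell=\alpha_\ell-1/J$. ∎

For $J$ a power of two, $H$ denotes a $J\times J$ Hadamard matrix. Its entries are $\pm1$, and $\|Hx\|_2^2=J\|x\|_2^2$.

### D.2 Proof of Theorem 3

Since $L^\star\ge1$, we may assume in each part that the claimed order exceeds a suitable constant.

*Disjoint categories.* Let $J$ be the largest power of two at most $\min\{A,(16\varepsilon)^{-2/3}\}$. Select items $1,\dots,J$ from distinct categories. Put $\mu_\ell(i)=H_{i\ell}/J$ on these items, and zero elsewhere.

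Suppose $L^\star\le J/2$, and let $x$ be given by Lemma 5. The measure $\mu=\sum_\ell x_\ell\mu_\ell$ satisfies
$$
\sum_i\mu(i)^2=\frac{\|x\|_2^2}J\ge\frac1{2J^2}. \tag{6}
$$
Some category therefore has $|\mu(S)|\ge J^{-3/2}/\sqrt2>11\varepsilon$, contradicting (5). Thus $L^\star>J/2$.

*Structured categories.* Let $q\ge2$ be a power of two. The items are the points of the $d$-dimensional projective space over $\mathbb F_q$, and the categories are its hyperplanes. There are $m=(q^{d+1}-1)/(q-1)$ of each, and $q^d\le m\le2q^d$.

In a shattered set, each point lies outside some hyperplane containing all the others, so the points are linearly independent. They also lie in a common hyperplane, so there are at most $d$ of them. The VC dimension is thus at most $d$.

Every point lies on $(q^d-1)/(q-1)$ hyperplanes, and every pair of points on $(q^{d-1}-1)/(q-1)$. Expanding the squares gives, for every signed measure $\mu$,
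$$
\sum_S\mu(S)^2=q^{d-1}\sum_i\mu(i)^2+\frac{q^{d-1}-1}{q-1}\Big(\sum_i\mu(i)\Big)^2\ge q^{d-1}\sum_i\mu(i)^2.
$$
Place the same Hadamard measures on $J=q^d$ of the points. If $L^\star\le J/2$, then (6) and $m\le2q^d$ give a hyperplane with
$$
|\mu(S)|\ge\frac1{2J\sqrt q}=\frac12\,q^{-d-1/2}.
$$
Choose the largest $q$ for which this exceeds $11\varepsilon$. Then (5) fails, so $L^\star>q^d/2\ge c_d\,\varepsilon^{-2d/(2d+1)}$.

*Arbitrary categories.* Since $\log N\le\varepsilon^{-2}$, we may assume $\varepsilon\le1/70$. Let $b$ be the largest odd integer with $8^{b-1}\le N\varepsilon$ and $b\le(70\varepsilon)^{-2}$. The assumptions on $N$ give $b\ge c\log(eN\varepsilon)$. Set
$$
J=2b\Big\lfloor\frac1{70\varepsilon\sqrt b}\Big\rfloor,\qquad\text{so that}\qquad\frac{\sqrt b}{70\varepsilon}\le J\le\frac{\sqrt b}{35\varepsilon}.
$$

The items are the vectors $\zeta\in\{\pm1\}^J$, and $\mu_\ell(\zeta)=2^{-J}\zeta_\ell$. Split $[J]$ into blocks of size $2b$. For each $b$-element subset $B$ of a block, define the category
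$$
S_B=\Big\{\zeta:\sum_{\ell\in B}\zeta_\ell>0\Big\}.
$$
There are at most $J4^b\le8^{b-1}/\varepsilon\le N$ categories.

For $\ell\notin B$, we have $\mu_\ell(S_B)=0$. For $\ell\in B$, only ties among the other $b-1$ coordinates contribute, so
$$
\mu_\ell(S_B)=2^{-b}\binom{b-1}{(b-1)/2}\ge\frac1{3\sqrt b}.
$$
Suppose $L^\star\le J/2$, and take $x$ from Lemma 5. Some block contains a set $B$ of $b$ coordinates equal to $-1/J$. For this set, the left side of (5) is at least $\sqrt b/(3J)\ge35\varepsilon/3>11\varepsilon$, a contradiction. Hence $L^\star>J/2\ge\sqrt b/(140\varepsilon)$. ∎

### D.3 Proof of the lower bound in Theorem 4

Let $J$ be the power of two with $2L^\star\le J<4L^\star$. Fix a probability law $\mu$ on $[m]$, and let
$$
\omega=\inf_{\dim E\le J-1}\ \max_{S\in\mathcal S}\ \operatorname{dist}_{L_2(\mu)}(\mathbf 1_S,E).
$$
We bound $\omega$ from above, and may assume $\omega>0$. The indicators then span a space of dimension at least $J$.

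*A biorthogonal system.* Choose $S_1,\dots,S_J\in\mathcal S$ to maximize the Gram determinant of their indicators. By maximality, each $\mathbf 1_{S_j}$ is a farthest indicator from the span of the other $J-1$. Its distance to that span is therefore at least $\omega$. Rescaling the orthogonal residuals gives functions $e_1,\dots,e_J$ with
$$
\|e_j\|_{L_2(\mu)}\le1,\qquad\langle e_j,\mathbf 1_{S_k}\rangle_{L_2(\mu)}=\omega\,\mathbf 1\{j=k\}.
$$

*A common envelope.* For independent uniform signs $\varsigma_j$, let
$$
h_\ell=J^{-1/2}\sum_jH_{j\ell}\,\varsigma_je_j,\qquad R=\sqrt{2\log(2J)}.
$$
The sub-Gaussian maximal inequality gives, for each item $i$,
$$
\mathbb E\max_\ell|h_\ell(i)|\le R\Big(\frac1J\sum_je_j(i)^2\Big)^{1/2}.
$$
Integrating against $\mu$ and applying Jensen's inequality, we find signs for which $\int\max_\ell|h_\ell|\,d\mu\le R$. Fix these signs. The measures $\mu_\ell(i)=h_\ell(i)\mu(i)/R$ then satisfy the hypothesis of Lemma 5.

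*Conclusion.* For the vector $x$ given by that lemma,
$$
\sum_\ell x_\ell\,\mu_\ell(S_j)=\frac{\omega\,\varsigma_j\,(Hx)_j}{R\sqrt J},\qquad\max_j|(Hx)_j|\ge\|x\|_2\ge\frac1{\sqrt{2J}}.
$$
By (5), $\omega\le16RJ\varepsilon$. Since $\mu$ was arbitrary, $\omega_{J-1}(\mathcal S)\le16RJ\varepsilon$. Therefore
$$
\Lambda\le J+16RJ\le CL^\star\sqrt{\log(2L^\star)}.
$$
If $L^\star\le\Lambda$, this gives $L^\star\ge c\Lambda/\sqrt{\log(2+\Lambda)}$. If $L^\star>\Lambda$, that bound is immediate. ∎

### D.4 Proof of Proposition 2

Take $A$ items, each in its own category. Every user has one relevant item $I$, which is uniform, independent of $G$ and determined by the features. For $\zeta\in\{0,1\}^A$, the ranker $P_\zeta$ places $I$ first if $\zeta_I=1$ and second otherwise. It satisfies CUP, and its utility in category $a$ is $(1-\beta+\beta\zeta_a)/A$.

Impose these values as targets, using the criteria $\pm\mathbf 1\{i=a\}$. An $\varepsilon$-solution is a distribution over rankers $P_{\zeta'}$ with
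$$
\mathbb P(\zeta'_a\ne\zeta_a)\le A\varepsilon/\beta\le1/4\qquad\text{for every }a.
$$
So the dictionary must contain, for every $\zeta$, some $\zeta'$ within Hamming distance $A/4$. By Hoeffding's inequality, a Hamming ball of this radius covers at most a fraction $e^{-A/8}$ of the cube. The dictionary therefore has at least $e^{A/8}$ elements. ∎
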